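# On the Advantage of Mutual Nearest Neighbors in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutual nearest neighbors (MNN) estimate averages over those $k$ nearest neighbors of a query that also count the query among their own $k$ nearest neighbors. Guyader and Hengartner suggested that it can beat the usual rule in high dimension because it discards hubs. We prove such an advantage for the unmodified estimate. Consider bounded Lipschitz regression functions, and designs on $\mathbb R^d$ that have a smooth log-density and satisfy a Poincaré inequality, uniformly in $d$. With $n=d^{\alpha d}$ observations, $0<\alpha<1/2$, the worst-case risk of MNN tends to zero as $d\to\infty$ when $\alpha>1/8$. Averages whose nonnegative weights are computed from the distances to the query require $\alpha>1/4$. Both exponents are sharp over this class of designs. For $\alpha\ge1/6$, MNN is optimal up to a constant among all local averaging rules. We also study an identification model in which $n$ may be polynomial in $d$. There, for Gaussian data, MNN reaches the threshold below which no estimate works, and the usual rule does not.

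**Keywords:** nonparametric regression, mutual nearest neighbors, hubs, concentration of measure

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. We write $\mu$ for the law of $X$, called the design, and $m(x)=\mathbb E[Y\mid X=x]$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. A *local averaging rule* is an estimate of $m$ of the form
$$m_n(x)=\sum_{i=1}^nW_iY_i,\qquad W_i=W_i(x,X_1,\dots,X_n)\ge0,\qquad\sum_iW_i\le1 .$$
We call it *radial* if its weights depend only on $x$ and on the distances $|X_1-x|,\dots,|X_n-x|$. The $k$ nearest neighbors ($k$NN) rule is radial, as are its nonnegatively weighted and bagged versions and Nadaraya–Watson estimates with nonnegative radial kernels. See Györfi et al. (2002) for background.

Call $X_i$ a *mutual neighbor* of $x$ if, in the set $\{x,X_1,\dots,X_n\}$, each of the two points is among the $k$ nearest neighbors of the other. The MNN estimate is the average response of the mutual neighbors, and is zero if there are none. It is not radial, because it uses distances between sample points.

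Mutual neighbors were used for clustering by Chidananda Gowda and Krishna (1978). They are now common in image retrieval (Qin et al., 2011; Zhong et al., 2017), and Liu et al. (2010) report gains in classification. Guyader and Hengartner (2013) proved that, under a doubling condition and for fixed $d\ge2$, MNN regression has the same optimal rate as $k$NN. To account for its better behavior in experiments, they proposed a heuristic. High-dimensional samples contain hubs, which are central points that occur in very many neighbor lists (Radovanović et al., 2010), and mutuality should limit their influence.

Rates in fixed dimension cannot test this explanation. If the coordinates have variance of order one, the usual bound on the squared bias is of order $d(k/n)^{2/d}$ for both rules. It is uninformative until $n$ reaches about $d^{d/2}$. We study the risk below that sample size, for bounded Lipschitz $m$ and the regular designs defined in Section 2. With $\tau_n=n^{-2/d}$, the results are as follows, up to constants and truncation at one.

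| Rule | Worst-case risk | Sample size for small risk |
|---|---|---|
| Best radial rule, every regular design | $d\tau_n^2$ | $d^{d/4}e^{O(d)}$ |
| MNN, worst regular design | $\tau_n+d\tau_n^4$ | $d^{d/8}e^{O(d)}$ |
| MNN, standard Gaussian design | $\tau_n$ | $e^{O(d)}$ |

Thus, up to exponential factors, mutuality reduces the required sample size at least to its square root.

The mechanism can be described informally. Let $f$ be the density of $\mu$. The nearest neighbors of $x$ lie near a sphere around $x$, with law proportional to $f$. They are pulled toward high density, and in high dimension they end up in a region where queries almost never fall. Mutuality rejects the neighbors at which the density is higher than at $x$. The survivors behave like a sample from the same sphere with law proportional to $\sqrt f$, and a step drawn from this law nearly preserves $\mu$.

The closest earlier results concern graph Laplacians in fixed dimension. Ting et al. (2010) showed that symmetrizing the $k$NN graph changes the weight in the limiting Laplacian from $f^2$ to $f^{1-2/d}$; see Calder and García Trillos (2022) for related results that extend to the mutual graph. The special role of $\sqrt f$ is known for diffusion maps (Coifman and Lafon, 2006) and Monte Carlo proposals (Zanella, 2020). Maier et al. (2009) compare neighborhood graphs for cluster identification. Györfi et al. (2026) relate the consistency of $k$NN to the law of a selected neighbor. These works do not separate the regression risks of MNN and $k$NN, and we know of no earlier separation for growing $d$. The fixed-dimensional expansions do not apply in our range, where $\log f$ varies by an unbounded amount across a neighborhood.

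Section 2 states the risk bounds. Section 3 treats the identification model. The proofs are in Section 4.

## 2. Rates of Convergence

Fix $\kappa\ge1$. We say that $\mu$ is *$\kappa$-regular* if it has a density $f=e^{-V}$, with $V\in C^3(\mathbb R^d)$, such that
$$\|\nabla^2V\|_{\rm op}\le\kappa,\qquad|\nabla\Delta V|\le\kappa\sqrt d,\qquad\operatorname{Var}_\mu g\le\kappa\int|\nabla g|^2d\mu\tag{1}$$
for all locally Lipschitz $g$. Gaussian laws with covariance eigenvalues in $[1/\kappa,\kappa]$ are $\kappa$-regular. Other examples, with $\kappa$ independent of $d$, are products of logistic laws, products of a fixed mixture of two Gaussians with equal variances, and their well-conditioned linear images. Neither log-concavity nor independence of the coordinates is required.

The worst-case risk of a rule under the design $\mu$ is
$$R(m_n)=\sup\mathbb E\,(m_n(X)-m(X))^2,$$
where the supremum is over the laws with $X\sim\mu$, $m$ 1-Lipschitz, $|m|\le1$ and $\operatorname{Var}(Y\mid X)\le1$.

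In this section $c$ and $C$ are positive constants that depend only on $\kappa$. Theorems 1–3 concern the range
$$2^d\le n\le(d/C)^{d/2},\qquad\text{that is,}\qquad C/d\le\tau_n\le1/4.\tag{2}$$

**Theorem 1** *Suppose that $\mu$ is $\kappa$-regular and that (2) holds. Then the MNN estimate with $k=2^d$ satisfies*
$$R(m_n)\le C\min\{1,\ \tau_n+d\tau_n^4\}.$$

The next lower bound holds for each design separately, even for rules built with knowledge of $\mu$.

**Theorem 2** *Suppose that $\mu$ is $\kappa$-regular and that (2) holds. Then every radial rule satisfies*
$$R(m_n)\ge c\min\{1,\ d\tau_n^2\}.$$
*The $k$NN estimate with $k=2^d$ satisfies $R(m_n)\le C\min\{1,d\tau_n^2\}$.*

The first term of Theorem 1 is unavoidable for local averaging. The second is absent for the standard Gaussian design, but is unavoidable for MNN in general.

**Theorem 3** *Suppose that (2) holds.*

(i) *If $\mu$ is $\kappa$-regular, every local averaging rule satisfies $R(m_n)\ge c\tau_n$.*

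(ii) *If $\mu$ is standard Gaussian, the MNN estimate with $k=2^d$ satisfies $R(m_n)\le C\tau_n$.*

(iii) *Let $\mu=N(0,A^{-1})$, where $A$ has eigenvalues $a_j\in[1/\kappa,\kappa]$ with mean $\bar a$ and $\sum_j(a_j-\bar a)^2\ge d/\kappa$. Then, for every $k\in\{1,\dots,n\}$, the MNN estimate satisfies*
$$R(m_n)\ge c\min\{1,\ \tau_n+d\tau_n^4\}.$$

Substituting $\tau_n\sim d^{-2\alpha}$ gives the thresholds.

**Corollary 1** *Let $d\to\infty$ along $\kappa$-regular designs, with $n=\lceil d^{\alpha d}\rceil$ and $0<\alpha<1/2$.*

(i) *There are radial rules with $R(m_n)\to0$ if and only if $\alpha>1/4$.*

(ii) *MNN with $k=2^d$ has $R(m_n)\to0$ if $\alpha>1/8$. For the designs of Theorem 3(iii), no deterministic sequence of values of $k$ achieves this when $\alpha\le1/8$.*

(iii) *If $\alpha\ge1/6$, the risk of MNN with $k=2^d$ is within a constant factor of that of the best local averaging rule. The risk of every radial rule exceeds it by a factor of at least $c\,d^{\min\{2\alpha,1-2\alpha\}}$.*

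We add three comments.

1. The lower bound of Theorem 2 is caused by hubs. Its proof shows that a point at distance $\sqrt{\tau d}$ from a typical query typically has log-density higher by order $\tau d$. Under $\mu$, the log-density fluctuates only by order $\sqrt d$.

2. For a typical query, the expected fraction of the $k=2^d$ nearest neighbors that are mutual is at most $Ce^{-c\tau_nd}$ when $\tau_n\le c$ (Lemmas 5 and 6). The scarcity of mutual neighbors appears as a cost in the variance bound of Guyader and Hengartner. Here it is the source of the gain.

3. The lower bounds concern nonnegative weights that do not depend on the responses. They are not minimax bounds over all estimates. For a Gaussian design, for example, a Hermite series estimate reaches any fixed accuracy with polynomially many observations.

## 3. Identification from a Single Example

An advantage also appears at much smaller sample sizes, in a model suggested by image retrieval. Fix a sub-Gaussian law $P$ on $\mathbb R$ with a density, mean 0, variance 1 and fourth moment $\gamma>1$. Let $X_1,\dots,X_n$ be independent with law $P^{\otimes d}$. Independently, draw uniform signs $Y_1,\dots,Y_n$ and a hidden uniform index $J\in\{1,\dots,n\}$.

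The query $X$ is a noisy view of $X_J$, generated independently of everything else given $X_J$. The $d$ coordinate pairs of $(X_J,X)$ are i.i.d., with both marginals $P$ and correlation $\rho$. The response to be predicted is $Y=Y_J$. The zero estimate has mean squared error one.

**Theorem 4** *In this model, let $n,d\to\infty$ with $\log n=o(\sqrt d)$ and $\rho=\sqrt{2\alpha\log n/d}$, where $\alpha>0$ is fixed.*

(i) *If $\alpha>1$, there is a sequence $k=k_n$ such that, with probability tending to one, $X_J$ is the only mutual neighbor of $X$. The MNN estimate then has $\mathbb E(m_n(X)-Y)^2\to0$.*

(ii) *If $\alpha<(\gamma+3)/4$, every local averaging rule whose weights are nonincreasing in the distance to the query has $\liminf\mathbb E(m_n(X)-Y)^2\ge1$. If $\alpha>(\gamma+3)/4$, the error of the 1NN rule tends to zero.*

(iii) *If the coordinate pairs are jointly Gaussian and $\alpha<1$, every estimate has $\liminf\mathbb E(m_n(X)-Y)^2\ge1$.*

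For Gaussian data, MNN thus reaches the optimal threshold $\alpha=1$, while $k$NN has threshold $3/2$. The gap grows without bound with the kurtosis.

The threshold in (iii) is the known identification capacity (Willems et al., 2003; Dai et al., 2019), and maximizing the inner product also attains it. The new point is that MNN attains it using only Euclidean neighbor lists. The gap between (i) and (ii) resembles the gap between independent and constant-composition codebooks in mismatched decoding (Merhav et al., 1994).

## 4. Proofs

Until Section 4.6, $\mu$ is $\kappa$-regular. The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\kappa$ and may change from line to line. By (2), we may assume that $d$ is large. We write $Qg$ for $\int g\,dQ$. Distance ties have probability zero.

Given a radius $r$, we put $\tau=r^2/d$. We call $r$ *small* if $\tau\le c_0$, and *moderate* if $C_0/d\le\tau\le c_0$. The constants $c_0$ and $1/C_0$ are taken small enough for the finitely many requirements below.

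### 4.1 Spheres and Balls

The Poincaré inequality gives $\mu$ exponential tails, which justifies integration by parts. Hence $I:=\mathbb E|\nabla V(X)|^2=\mathbb E\Delta V(X)\le\kappa d$. Also
$$d=\mathbb E\langle X-\mathbb EX,\nabla V(X)\rangle\le\sqrt{\kappa dI},$$
so $I\ge d/\kappa$. By (1), the variances of $V$, $\Delta V$ and $|\nabla V|^2$ are $O(d)$. The set of typical points
$$\Gamma=\big\{|V-\mu V|\le d,\ \ |\Delta V-I|\le I/100,\ \ \big||\nabla V|^2-I\big|\le I/100\big\}$$
therefore satisfies $\mu(\Gamma^c)\le C/d$.

Integrating the bound $f(x+w)\ge f(x)e^{-\langle\nabla V(x),w\rangle-\kappa|w|^2/2}$ over $w$ gives $f\le(\kappa/2\pi)^{d/2}$. The covariance of $\mu$ is at most $\kappa\,\mathrm{Id}$, so its entropy $\mu V$ is at most $(d/2)\log(2\pi e\kappa)$. It follows that $|V|\le Cd$ and $|\nabla V|\le C\sqrt d$ on the set $\Gamma^+$ of points within distance $\sqrt d$ of $\Gamma$. The formula for the volume of a ball now gives
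$$\mu(B(x,r))\le(C\tau)^{d/2}\ \text{ for all }x,r,\qquad\mu(B(x,r))\ge(c\tau)^{d/2}\ \text{ for }x\in\Gamma,\ \tau\le1.\tag{3}$$

Let $\sigma^U_{x,r}$ be the probability measure on the sphere $\partial B(x,r)$ with density proportional to $e^{-U}$. Write $\nabla_S$ for the gradient along the sphere.

**Lemma 1** *Let $r$ be small, and let $U$ satisfy $|\nabla U|\le C\sqrt d$ and $\|\nabla^2U\|_{\rm op}\le C$ on $B(x,r)$. Put $\sigma=\sigma^U_{x,r}$. Let $g$ be 1-Lipschitz on $B(x,r)$, and let $F$ be Lipschitz on the sphere.*

(a) *We have $\sigma e^{c(g-\sigma g)^2/\tau}\le2$, $\ \operatorname{Var}_\sigma F\le2\tau\,\sigma|\nabla_SF|^2$ and $\ \sigma|F-\sigma F|\le C\sqrt\tau\,\sigma|\nabla_SF|$.*

(b) *If $U'$ satisfies the same assumptions as $U$, then $|\sigma^{U'}_{x,r}g-\sigma g|\le2\tau\sup_{B(x,r)}|\nabla(U'-U)|$.*

(c) *If $0<s\le r$, then $|\sigma^U_{x,s}g-\sigma g|\le C(r-s)$.*

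(d) *For a unit vector $e$ and $\lambda(y)=\langle e,y-x\rangle$,*
$$|\sigma\lambda|\le C\tau\sqrt d,\qquad\operatorname{Var}_\sigma\lambda=\tau\big(1+O(\sqrt\tau+1/d)\big),\qquad|\sigma\langle e,\nabla_SF\rangle|\le C\sqrt{\sigma F^2/\tau}.$$

**Proof** We use a standard fact. Suppose that a probability density proportional to $e^{-U}$ on a compact connected Riemannian manifold satisfies $\mathrm{Ric}+\mathrm{Hess}\,U\ge1/b$. Then 1-Lipschitz functions are sub-Gaussian with variance parameter $b$, the Poincaré inequality holds with constant $b$, and the $L^1$ Poincaré inequality holds with constant $C\sqrt b$ (Bakry and Ledoux, 1996; Bakry et al., 2014). On our sphere,
$$\mathrm{Ric}+\mathrm{Hess}\,U\ge\frac{d-2}{r^2}-C-\frac{C\sqrt d}r\ge\frac1{2\tau}.$$
This gives (a).

Along the segment from $U$ to $U'$, the derivative of the mean of $g$ is $-\operatorname{Cov}(g,U'-U)$. Thus (b) follows from (a).

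For (c), we may assume that $g$ is smooth. With $\theta$ the outer unit normal,
$$\partial_s\sigma^U_{x,s}g=\sigma^U_{x,s}\langle\theta,\nabla g\rangle-\operatorname{Cov}_{\sigma^U_{x,s}}\big(g,\langle\theta,\nabla U\rangle\big).$$
Since $|\nabla_S\langle\theta,\nabla U\rangle|\le C\sqrt d/s$, part (a) bounds the right side by $C$.

The first claim in (d) is (b) with $U'=0$. Since $\lambda$ is an eigenfunction of the spherical Laplacian, integration by parts gives
$$\sigma\langle e,\nabla_SF\rangle=\sigma[FD],\qquad D=(d-1)\lambda/r^2+\langle e,\nabla_SU\rangle.$$
Taking $F=1$ shows that $\sigma D=0$. The function $\langle e,\nabla_SU\rangle=\langle e,\nabla U\rangle-\langle e,\theta\rangle\langle\theta,\nabla U\rangle$ has spherical gradient at most $C/\sqrt\tau$. Hence $\sigma D^2\le C/\tau$, which gives the third claim. Finally, $F=\lambda-\sigma\lambda$ yields
$$1-\sigma\lambda^2/r^2=(d-1)r^{-2}\operatorname{Var}_\sigma\lambda+O(\sqrt\tau).$$
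Since $\sigma\lambda^2/r^2=O(\tau+1/d)$, the second claim follows. ∎

The divergence theorem gives, for $g\in C^2$,
$$\sigma^0_{x,r}g-g(x)=\frac\tau2\int\Delta g\,d\pi\tag{4}$$
for a probability measure $\pi$ on $B(x,r)$. For $\beta\in[0,1]$, define
$$G_r(x)=\log\mu(B(x,r)),\qquad L_r(x)=\log\sigma^0_{x,r}e^{-\beta V}.$$

**Lemma 2** *Let $r$ be small, and let $x$ be within distance $\sqrt d/2$ of $\Gamma$.*

(a) *We have $\partial_rG_r(x)=d/r+O(\sqrt d)$.*

(b) *If $Z\sim\mu(\cdot\mid B(x,r))$ and $g$ is 1-Lipschitz on $B(x,r)$, then $\mathbb E(g(Z)-\sigma^V_{x,r}g)^2\le C\tau$.*

(c) *At $x$, the vectors $\nabla G_r+\nabla V$ and $\nabla L_r+\beta\nabla V$ have norm at most $C\tau\sqrt d$. The Hessians of $G_r$ and $L_r$ have operator norm at most $C$.*

**Proof** Part (a) follows from $G_r(x)=d\log r+\log\int_{|w|\le1}f(x+rw)\,dw$.

For (b), put $s=|Z-x|$. The variable $\mathcal E=G_r(x)-G_s(x)$ is standard exponential, and (a) gives $r-s\le r\log(r/s)\le2r\mathcal E/d$. Given $s$, the law of $Z$ is $\sigma^V_{x,s}$. Now apply Lemma 1(a) and (c).

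For (c), differentiation under the integral gives
$$\nabla G_r(x)=-\mathbb E\nabla V(Z),\qquad\nabla^2G_r(x)=\operatorname{Cov}(\nabla V(Z))-\mathbb E\nabla^2V(Z).$$
The same formulas hold for $L_r$, with $\beta V$ in place of $V$ and $Z\sim\sigma^{\beta V}_{x,r}$. For a unit vector $e$, the function $g=\langle e,\nabla V\rangle$ is $\kappa$-Lipschitz and satisfies $|\Delta g|\le\kappa\sqrt d$. By (4) and Lemma 1(b), $|\sigma^{\beta V}_{x,s}g-g(x)|\le C\tau\sqrt d$ for all $s\le r$ and $\beta\in[0,1]$. This proves the gradient bounds. The covariances are bounded by (b) and Lemma 1(a). ∎

The next lemma singles out the density $\sqrt f$, which corresponds to $\beta=1/2$. Let $\mathcal L$ be the class of functions that are 1-Lipschitz on every ball $B(x,\sqrt d/2)$ with $x\in\Gamma$.

**Lemma 3** *If $r$ is small, $\beta\in[0,1]$ and $g\in\mathcal L$, then*
$$\int_\Gamma\sigma^{\beta V}_{x,r}(g-g(x))^2\,\mu(dx)\le C\tau+Cd\tau^2\big(|1-2\beta|+\tau\big)^2.$$

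**Proof** Let $Q$ be the law of the pair $(x,y)$ obtained by drawing $x\sim\mu(\cdot\mid\Gamma)$ and then $y\sim\sigma^{\beta V}_{x,r}$. Put
$$\varepsilon^2=\sup_{g\in\mathcal L}Q\,(g(y)-g(x))^2\le r^2.$$
We compare $Q$ with a symmetric measure, and bound the cost of the comparison in terms of $\varepsilon$ itself.

Let $\ell=L_r+(1-\beta)V$. By Lemma 2(c), $\ell/K\in\mathcal L$ for $K=C\sqrt d\,(|1-2\beta|+\tau)$. The measure $\Lambda=dx\,\sigma^0_{x,r}(dy)$ is symmetric in $(x,y)$. With respect to it, $\mu(dx)\sigma^{\beta V}_{x,r}(dy)$ has density
$$p(x,y)=e^{-\beta V(x)-\beta V(y)-\ell(x)}.$$
By the Cauchy–Schwarz inequality, $\Pi=\sqrt{p(x,y)p(y,x)}\,\Lambda$ has mass at most one. Its density is $e^{-U(x)-U(y)}$, where $U=\beta V+\ell/2$.

Write $x=z-w$ and $y=z+w$. Under $\Pi$, given $z$, the vector $w$ lies on the sphere of radius $r/2$ and has the even potential $U(z+w)+U(z-w)$. If $z$ is within distance $r/2$ of $\Gamma$, this potential satisfies the assumptions of Lemma 1. The function $g(z+w)-g(z-w)$ is then 2-Lipschitz in $w$, and it has mean zero because it is odd. Lemma 1(a) gives
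$$\int_{x\in\Gamma}e^{c(g(y)-g(x))^2/\tau}\,d\Pi\le2.$$
By Jensen's inequality,
$$\frac c\tau\,Q(g(y)-g(x))^2\le\log2+Q\log\frac{dQ}{d\Pi}=\log\frac2{\mu(\Gamma)}+\frac12Q\big(\ell(y)-\ell(x)\big)\le C+K\varepsilon.$$
Taking the supremum over $g$ gives $\varepsilon^2\le C\tau(1+K\varepsilon)$. Hence $\varepsilon^2\le C(\tau+\tau^2K^2)$. ∎

### 4.2 The Law of a Mutual Neighbor

For $x\in\Gamma$, a moderate radius $r$ and $\eta\in[0,1]$, put
$$h=G_r-G_r(x),\qquad Q_\eta=\sigma^{V+\eta G_r}_{x,r}.$$
By Lemma 2(c), Lemma 1 applies to $Q_\eta$, and on $B(x,r)$ we have
$$\nabla h=-\nabla V(x)+O(\sqrt{\tau d}),\qquad h=V(x)-V+O(\tau^{3/2}d).\tag{5}$$
In particular, $h$ is $C\sqrt d$-Lipschitz there.

**Lemma 4** *For $\eta\in[0,1]$, we have $\partial_\eta Q_\eta h\le-\tau I/2$ and $|Q_\eta h-(\tfrac12-\eta)\tau I|\le\tau I/20$.*

**Proof** By (5) and Lemma 1(a) and (d),
$$-\partial_\eta Q_\eta h=\operatorname{Var}_{Q_\eta}h=\tau|\nabla V(x)|^2+O(\tau^{3/2}d).$$
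The potential $V+G_r$ has gradient $O(\tau\sqrt d)$, so Lemma 1(b) gives $Q_1h=\sigma^0_{x,r}h+O(\tau^2d)$. By (1), (4) and (5), this equals $-\tau\Delta V(x)/2+O(\tau^{3/2}d)$. Integrating in $\eta$,
$$Q_\eta h=\tau\big((1-\eta)|\nabla V(x)|^2-\Delta V(x)/2\big)+O(\tau^{3/2}d).$$
Both claims now follow from the definition of $\Gamma$. ∎

For $0<t<1$, define $r_t(x)$ by $\mu(B(x,r_t(x)))=t$. By (3), $r_t(x)^2/d\asymp t^{2/d}$ on $\Gamma$ whenever $t^{2/d}\le c$. We call the mass $t$ *moderate* if $C_1/d\le t^{2/d}\le c_1$. The constants $c_1,C_1$ are chosen so that the radii of order $\sqrt d\,t^{1/d}$ used below are moderate. The constant in (2) is chosen afterwards.

For $t>0$, the population version of the set of mutual neighbors is
$$S_t(x)=\big\{y:\ \mu(B(x,|y-x|))\le t\ \text{ and }\ \mu(B(y,|y-x|))\le t\big\}.$$
Put $\nu_{x,t}=\mu(\cdot\mid S_t(x))$.

**Lemma 5** *Let $x\in\Gamma$, let $t$ be moderate, and take $r=r_t(x)$.*

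(a) *We have $\mu(S_t(x))\le5\mu(S_{t/4}(x))$ and $te^{-C\sqrt\tau d}\le\mu(S_t(x))\le Cte^{-c\tau d}$.*

(b) *There is $\eta\in[0.4,0.6]$ such that $|Q_\eta h|\le C\sqrt{\tau d}$ and, for every $g$ that is 1-Lipschitz on $B(x,r)$,*
$$\nu_{x,t}(g-Q_\eta g)^2\le C\tau.$$

**Proof** *Step 1: rays.* For a unit vector $\theta$ and $0<s\le r$, put
$$u_\theta(s)=G_s(x+s\theta),\qquad v_\theta(s)=\log\int_0^sq^{d-1}f(x+q\theta)\,dq.$$
Rescaling the integrals as in Lemma 2(a) shows that $u_\theta(s)$, $v_\theta(s)$ and $G_s(x)$ have derivatives in $[0.96d,1.04d]$ with respect to $\log s$. Thus $S_t(x)$ meets the ray in direction $\theta$ in a segment starting at $x$. Its length $s_\theta$ is the largest $s\le r$ with $u_\theta(s)\le\log t$.

At $y=x+r\theta$ we have $u_\theta(r)-\log t=h(y)$. Hence $H(y):=v_\theta(r)-v_\theta(s_\theta)$ satisfies
$$0.9\,h_+\le H\le1.1\,h_+.$$
The derivative bounds also give $e^{v_\theta(r)}\asymp r^df(y)/d$.

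Replacing $t$ by $t/4$ lowers $v_\theta(s_\theta)$ by at most $1.1\log4<\log5$. This gives the first claim in (a). In polar coordinates,
$$\frac{\mu(S_t(x))}t=\frac{\int e^{v_\theta(r)-H(x+r\theta)}d\theta}{\int e^{v_\theta(r)}d\theta},$$
which lies between $e^{-\sup H}$ and $CQ_0e^{-H}$. Now $\sup H\le Cr\sqrt d=C\sqrt\tau d$. Also $Q_0\{h\le\tau I/4\}\le2e^{-c\tau d}$, by Lemmas 4 and 1(a). This completes (a).

*Step 2: choice of $\eta$.* Let $\psi=\max(-1,\min(1,h))$. We have $\operatorname{Var}_{Q_\eta}h\le C\tau d$ and $\tau d\ge1$. By Chebyshev's inequality, $Q_\eta\psi$ is therefore nonzero and has the sign of $Q_\eta h$ whenever $|Q_\eta h|>C\sqrt{\tau d}$. Lemma 4 and $\tau d\ge C_0$ give $Q_{0.4}\psi>0>Q_{0.6}\psi$.

Choose $\eta\in[0.4,0.6]$ with $Q_\eta\psi=0$, and write $Q=Q_\eta$. Then $|Qh|\le C\sqrt{\tau d}$. The $L^1$ inequality in Lemma 1(a) gives
$$1-Q\{|h|\le1\}\le Q|\psi|\le C\sqrt{\tau d}\;Q\{|h|\le1\},$$
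so $Q\{|h|\le1\}\ge c/\sqrt{\tau d}$.

Let $Z\sim\nu_{x,t}$, and let $Z^*$ be its radial projection from $x$ onto $\partial B(x,r)$. By Step 1, the density of $Z^*$ with respect to $Q$ is, within constant factors, proportional to $e^{\eta h-H}$. This function is at most $e^{-|h|/4}$, and it is at least $1/e$ where $|h|\le1$. Therefore
$$\operatorname{law}(Z^*)\le C\sqrt{\tau d}\;e^{-|h|/4}\,Q.\tag{6}$$

*Step 3: concentration near $\{h=0\}$.* Put $\bar g=g-Qg$ and $\Psi(s)=\int_{-\infty}^se^{-|q|/4}dq\le8$. Apply Lemma 1(d) with $F=\Psi(h)\bar g^2$ and the unit vector $\mathbf e=-\nabla V(x)/|\nabla V(x)|$. With Lemma 1(a), this gives
$$Q\big[e^{-|h|/4}\,\bar g^2\langle\mathbf e,\nabla_Sh\rangle\big]\le C\sqrt{Q\bar g^4/\tau}+CQ|\bar g|\le C\sqrt\tau.$$
By (5), with $\lambda(y)=\langle\mathbf e,y-x\rangle$,
$$\langle\mathbf e,\nabla_Sh\rangle=|\nabla V(x)|\big(1-\lambda^2/r^2+O(\sqrt\tau)\big)\ge|\nabla V(x)|\big(\tfrac12-\mathbf 1_{\{|\lambda|>r/2\}}\big).$$
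Lemma 1(a) and (d) give $Q\{|\lambda|>r/2\}\le2e^{-cd}$. Since $\bar g^2\le4\tau d$ and $|\nabla V(x)|\ge c\sqrt d$, we obtain
$$Q[e^{-|h|/4}\bar g^2]\le C\sqrt{\tau/d}+C\tau de^{-cd}\le C\sqrt{\tau/d}.$$
Together with (6), this proves $\mathbb E\bar g(Z^*)^2\le C\tau$. Taking $g=h/(C\sqrt d)$ shows in particular that $\mathbb Eh(Z^*)^2\le C\tau d$.

It remains to pass from $Z^*$ to $Z$. Given the direction $\theta$, the variable $\mathcal E=v_\theta(s_\theta)-v_\theta(|Z-x|)$ is standard exponential. Step 1 gives $|Z-Z^*|\le(2r/d)(H(Z^*)+\mathcal E)$. Hence $\mathbb E|Z-Z^*|^2\le C(\tau/d)(1+\tau d)\le C\tau$, and (b) follows. ∎

**Lemma 6** *Assume (2), and let $d^2\le k\le n$ and $t=2k/n$. For each $x$, the following statements hold together with probability at least $1-e^{-d}$. Every sample point in $S_{t/4}(x)$ is a mutual neighbor of $x$. Every mutual neighbor lies in $S_t(x)$. Each of the $k$ nearest neighbors $X_i$ satisfies $\mu(B(x,|X_i-x|))\le t$.*

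**Proof** Condition on $X_i$, and consider the two balls of radius $|X_i-x|$ centered at $x$ and at $X_i$. The point $X_i$ is among the $k$ nearest neighbors exactly when the first ball contains fewer than $k$ of the other $n-1$ sample points. It is mutual exactly when both balls do.

By Chernoff's bounds, a ball of mass at most $k/(2n)$ contains $k$ or more of these points with probability at most $e^{-ck}$. A ball of mass above $2k/n$ contains fewer than $k$ with probability at most $e^{-ck}$. Finally, $2ne^{-ck}\le e^{-d}$. ∎

### 4.3 Proof of Theorem 1

Let $k=2^d$ and $t=2k/n$, so that $t^{2/d}\asymp\tau_n$. Given the design points and the query, the risk of any local averaging rule is at most 5. We may therefore assume that $t$ is moderate.

*The radius is nearly constant.* The function $r_t$ is 1-Lipschitz on $\mathbb R^d$. On $\Gamma$, implicit differentiation and Lemma 2 give $|\nabla r_t|\le C\sqrt{\tau_n}$. With $\bar r=\mathbb Er_t(X)$, the Poincaré inequality yields
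$$\mathbb E(r_t(X)-\bar r)^2\le C(\tau_n+1/d)\le C\tau_n.\tag{7}$$
In particular, $\bar r^2/d\asymp\tau_n$.

*Population bias.* For $g\in\mathcal L$, put
$$E_g(x)=|\sigma^{V/2}_{x,\bar r}g-g(x)|+|r_t(x)-\bar r|+\sqrt{\tau_n}+\tau_n^2\sqrt d.$$
Lemma 3 with $\beta=1/2$ and (7) give $\int_\Gamma E_g^2\,d\mu\le C(\tau_n+d\tau_n^4)$.

Fix $x\in\Gamma$, let $r=r_t(x)$, and take $\eta$ from Lemma 5. The gradients of $V+G_r/2$ and $V/2$ differ by $O(\tau\sqrt d)$. Lemma 1(b) and (c) therefore give
$$|Q_{1/2}g-g(x)|\le CE_g(x).\tag{8}$$
We apply this first to $g_0=G_{\bar r}/(C\sqrt d)\in\mathcal L$, which does not depend on $x$. By Lemma 2(a), $h=G_{\bar r}-G_{\bar r}(x)+O(\sqrt d\,|r-\bar r|)$ on $B(x,r)$. Hence $|Q_{1/2}h|\le C\sqrt d\,E_{g_0}(x)$. Lemmas 4 and 5(b) then give
$$\tau d\,|\eta-\tfrac12|\le C|Q_\eta h-Q_{1/2}h|\le C\sqrt d\,E_{g_0}(x).$$
By Lemma 1(b), it follows that $|Q_\eta m-Q_{1/2}m|\le C\tau\sqrt d\,|\eta-\frac12|\le CE_{g_0}(x)$. Combining this with Lemma 5(b) and with (8) for $g=m$,
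$$\int_\Gamma\nu_{x,t}(m-m(x))^2\,\mu(dx)\le C\int_\Gamma(E_m^2+E_{g_0}^2)\,d\mu\le C(\tau_n+d\tau_n^4).\tag{9}$$

*Sampling.* Fix $x\in\Gamma$ and put $N=n\mu(S_t(x))$. By Lemma 5(a), $N\ge2^de^{-C\sqrt{\tau_n}\,d}\ge(3/2)^d$, and the expected number of sample points in $S_{t/4}(x)$ is at least $N/5$. By Chernoff's bound and Lemma 6, with probability at least $1-2e^{-d}$ there are at least $N/10$ mutual neighbors, all of them in $S_t(x)$.

On this event, the bias–variance decomposition and Jensen's inequality bound the conditional risk at $x$ by
$$\frac{10}N\Big(1+\sum_{X_i\in S_t(x)}(m(X_i)-m(x))^2\Big).$$
Taking expectations and using $\mu(\Gamma^c)\le C/d$, we get
$$\mathbb E(m_n(X)-m(X))^2\le\frac Cd+10\int_\Gamma\nu_{x,t}(m-m(x))^2\,\mu(dx).\tag{10}$$
Since $1/d\le\tau_n$, the theorem follows from (9). ∎

### 4.4 Proof of Theorem 2

For the upper bound, keep the preceding notation and again assume that $t$ is moderate. By Lemma 6, the risk of $k$NN at $x\in\Gamma$ is at most
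$$1/k+5e^{-d}+2\,\mathbb E(m(Z)-m(x))^2,\qquad Z\sim\mu(\cdot\mid B(x,r_t(x))).$$
By Lemmas 2(b) and 1(c), the last expectation is at most
$$C\big(\tau_n+(r_t(x)-\bar r)^2+(\sigma^V_{x,\bar r}m-m(x))^2\big).$$
Lemma 3 with $\beta=1$ and (7) give $R(m_n)\le C(\tau_n+d\tau_n^2)\le Cd\tau_n^2$.

All the lower bounds of Section 2 rest on the next lemma. Given a 1-Lipschitz function $\Phi:\mathbb R^d\to\mathbb R$ and $a\in(0,1]$, say that $y$ is *close* to $x$ if $|y-x|<a\sqrt d$ and $|\Phi(y)-\Phi(x)|<a$.

**Lemma 7** *For a local averaging rule, let $p$ be the expected total weight of the sample points that are close to $X$. Then $R(m_n)\ge ca^2(1-p)^2$.*

**Proof** Take independent $\xi\sim N(0,\mathrm{Id})$, $\zeta\sim N(0,1)$ and $\varphi$ uniform on $[0,2\pi]$. Use noiseless responses with the random regression function
$$m(x)=a\cos\Big(\frac{\langle\xi,x\rangle}{a\sqrt d}+\frac{\zeta\Phi(x)}a+\varphi\Big).$$
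Its Lipschitz constant is at most $K=|\xi|/\sqrt d+|\zeta|$. By linearity of the rule, the risk for this $m$ is at most $\max(1,K^2)R(m_n)$. The average of this bound is at most $5R(m_n)$.

On the other hand,
$$\mathbb E[m(x)m(y)]=\frac{a^2}2\exp\Big(-\frac{|x-y|^2}{2a^2d}-\frac{(\Phi(x)-\Phi(y))^2}{2a^2}\Big),$$
and the exponential is at most $e^{-1/2}$ unless $y$ is close to $x$. The weights do not depend on $m$, so
$$\mathbb E\big[m(X)(m(X)-m_n(X))\big]\ge\frac{a^2}2(1-e^{-1/2})(1-p).$$
Since $\mathbb Em(X)^2=a^2/2$, the Cauchy–Schwarz inequality completes the proof. ∎

The restriction of $V$ to $\Gamma^+$ is $C\sqrt d$-Lipschitz. This follows from Taylor's formula for pairs at distance at most $\sqrt d$, and from $|V|\le Cd$ for the other pairs. Let $\Phi$ be a 1-Lipschitz extension of $V/(C\sqrt d)$ from $\Gamma^+$ to $\mathbb R^d$.

Fix $x\in\Gamma$. By (3) and a union bound, with probability at least $1/2$ all the distances $r_i=|X_i-x|$ satisfy $r_i^2/d\ge c\tau_n\ge C_0/d$. Condition on such distances. The weights of a radial rule are then fixed, and $X_i\sim\sigma^V_{x,r_i}$.

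If $r_i$ is moderate, Lemma 4 with $\eta=0$ and (5) show that $V(x)-V(X_i)$ has mean at least $cr_i^2$. Its variance is at most $Cr_i^2$, and $r_i^2\ge C_0$. Hence $\Phi(x)-\Phi(X_i)\ge c\tau_n\sqrt d$ with conditional probability at least $1/2$. If $r_i$ is not moderate, then $r_i>\sqrt{c_0d}$.

Take $a=c\min\{1,\tau_n\sqrt d\}$ with $c$ small. In both cases, $X_i$ is close to $x$ with conditional probability at most $1/2$. Therefore $p\le1-\mu(\Gamma)/4$, and Lemma 7 gives the lower bound. ∎

### 4.5 Proof of Theorem 3

**(i)** Take $\Phi=0$ and $a^2=c\tau_n$ in Lemma 7. By (3), $p\le n(Ca^2)^{d/2}\le1/2$ for small $c$.

**(ii)** We use the notation of Section 4.3 and may assume that $t$ is moderate. By (10), it suffices to bound the left side of (9) by $C\tau_n$.

Fix $x\in\Gamma$, and let $r=r_t(x)$ and $Z\sim\nu_{x,t}$. The function $G_r(y)$ depends only on $|y|$. By Lemma 2(c), its radial derivative on $B(x,r)$ is at most $-\sqrt d/2$. Thus $|h(y)|\ge(\sqrt d/2)\big||y|-|x|\big|$ there. Lemma 5(b), applied to $h/(C\sqrt d)$ and to $|\cdot-x|$, gives
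$$\mathbb E(|Z|-|x|)^2+\mathbb E(|Z-x|-r)^2\le C\tau_n.\tag{11}$$

Write $Z=x+b_1x/|x|+b_2\omega$, with $b_2\ge0$ and $\omega$ a unit vector in $x^\perp$. By rotational symmetry, $\omega$ is uniform. Moreover,
$$b_1=\frac{|Z|^2-|x|^2-|Z-x|^2}{2|x|},\qquad b_1^2+b_2^2=|Z-x|^2.$$
Let $Z'$ be the point with the same $\omega$ for which $|Z'|=|x|$ and $|Z'-x|=\bar r$. Its second coefficient is at least $\bar r/2$, so these formulas give
$$|Z-Z'|\le C\big||Z|-|x|\big|+C\big||Z-x|-\bar r\big|.$$

Now draw $x$ from $\mu(\cdot\mid\Gamma)$. By (7) and (11), $\mathbb E|Z-Z'|^2\le C\tau_n$. The law of $(x,Z')$ is invariant under orthogonal maps. Given the midpoint $z$, the vector $w=(Z'-x)/2$ is therefore uniform on the sphere of radius $\bar r/2$ in $z^\perp$. The Poincaré inequality on that sphere, applied to the odd function $m(z+w)-m(z-w)$, gives $\mathbb E(m(Z')-m(x))^2\le C\bar r^2/d\le C\tau_n$. This proves (ii).

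**(iii)** By (i), we may assume that $d\tau_n^3\ge C_2$ and $\tau_n\le c_2$, where $C_2$ is as large and $c_2$ as small as we need. Put
$$D=A-\bar a\,\mathrm{Id},\qquad T(y)=\langle y,Dy\rangle/2.$$
Then $\operatorname{tr}D=0$ and $\operatorname{tr}(DA)\ge d/\kappa$. Let $\Phi$ be a 1-Lipschitz extension of $T/(C\sqrt d)$ from a ball $B(0,C\sqrt d)$ containing $\Gamma^+$. By Chebyshev's inequality, there is a set $\Gamma'\subset\Gamma$ with $\mu(\Gamma')\ge1/2$ on which
$$\langle x,DAx\rangle=O(\sqrt d),\qquad\langle x,DA^2x\rangle=\operatorname{tr}(DA)+O(\sqrt d).$$
We first show that, for $x\in\Gamma'$ and moderate $t\ge1/n$,
$$\nu_{x,t}\big\{|\Phi-\Phi(x)|\ge c\tau_n^2\sqrt d\big\}\ge1/2.\tag{12}$$
Let $r=r_t(x)$. Then $\tau\ge c\tau_n$, so $d\tau^3$ is large.

*A Gaussian comparison.* Let $M$ be symmetric with $\|M\|_{\rm op}\le C$, let $|y|\le C\sqrt d$, and put $U_M(z)=\langle z,Mz\rangle/2$. The law $N_{y,M}$ with density proportional to $\exp(-|z-y|^2/(2\delta)-U_M(z))$ has mean $(\mathrm{Id}+\delta M)^{-1}y$ and covariance $\delta(\mathrm{Id}+\delta M)^{-1}$. Under this law, $s=|z-y|$ satisfies $\mathbb Es^2=\delta d(1+O(\delta))$. Choose $\delta=\tau(1+O(\tau))$ so that $\mathbb Es^2=r^2$.

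Gaussian concentration gives $\mathbb E(s-r)^2\le2\operatorname{Var}s\le C\tau$ and $\mathbb P(s>2r)\le e^{-cd}$. Given $s$, the law of $z$ is $\sigma^{U_M}_{y,s}$. Use Lemma 1(c) on $\{s\le2r\}$ and the Cauchy–Schwarz inequality on its complement. For $g$ a linear form of norm one, or $g=T/\sqrt d$, this gives
$$|\sigma^{U_M}_{y,r}g-N_{y,M}\,g|\le C\sqrt\tau.\tag{13}$$

*The remaining drift.* Recall that $\nabla G_r(y)$ is $-A$ times the mean of $\mu(\cdot\mid B(y,r))$. Lemma 2(b), (13) with $M=A$, and $\sqrt\tau\le\tau^2\sqrt d$ give
$$\nabla G_r(y)=-(A-\tau A^2)y+O(\tau^2\sqrt d),\qquad y\in B(x,r).$$
Take $\eta$ from Lemma 5 and put $M=(1-\eta)A+\eta\tau A^2$. By Lemma 1(b) and (13),
$$Q_\eta T=N_{x,M}T+O(\tau^3d+\sqrt{\tau d}).$$
The matrices $A$, $D$ and $M$ commute, and $\operatorname{tr}D=0$. Expanding in $\delta$ and using $x\in\Gamma'$,
$$\begin{aligned}N_{x,M}T-T(x)&=-\delta\langle x,DMx\rangle+\tfrac32\delta^2\langle x,DM^2x\rangle-\tfrac12\delta^2\operatorname{tr}(DM)+O(\tau^3d)\\&=\tau^2\operatorname{tr}(DA)\big[-\eta+\tfrac32(1-\eta)^2-\tfrac12(1-\eta)\big]+O(\tau^3d+\tau\sqrt d).\end{aligned}$$
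The bracket is at most $-0.16$ on $[0.4,0.6]$. Since $\tau$ is small and $d\tau^3$ is large, $Q_\eta T-T(x)\le-c\tau^2d$. Lemma 5(b) gives $\nu_{x,t}(T-Q_\eta T)^2\le C\tau d$, and Chebyshev's inequality yields (12).

*All values of $k$.* Take $a=c\min\{1,\tau_n^2\sqrt d\}$ with $c$ small. By Lemma 7, it suffices to show that, for each $x\in\Gamma'$, the expected weight of the close points is at most $0.95$.

Suppose first that $k<d^2$, and put $t=2d^2/n$, which is moderate. The set of mutual neighbors increases with $k$. By Lemmas 6 and 5(a), it is nonempty with probability at most $e^{-d}+Cd^2e^{-c\tau_nd}$. This is at most $1/2$, since $\tau_nd\ge d^{2/3}$.

Suppose next that $k\ge d^2$ and that $t=2k/n$ is moderate. Let $S'$ be the set of points of $S_{t/4}(x)$ that are not close to $x$. By (12) for $t/4$ and Lemma 5(a), $\mu(S')\ge\mu(S_t(x))/10$. Let $N'$ and $N$ be the numbers of sample points in $S'$ and $S_t(x)$. On the event of Lemma 6, the close points have weight zero if $N=0$, and weight at most $1-N'/N$ otherwise. Since $\mathbb E[N'/N\mid N]\ge1/10$ for $N\ge1$, their expected weight is at most $0.9+e^{-d}$.

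In the remaining case, $k\ge d^2$ and $2k/n>t_1:=c_1^{d/2}$. Lemma 5(a) gives $\mu(S_{t_1/4}(x))\ge c_3^d$, where $c_3$ does not depend on $c_2$ or $a$. For small $c_2$ we have $nc_3^d\ge2^d$. By Lemma 6 and Chernoff's bound, there are then at least $nc_3^d/2$ mutual neighbors with probability at least $1-2e^{-d}$. By (3), the expected weight of the close points is at most $2e^{-d}+2(Ca^2)^{d/2}c_3^{-d}\le1/2$. ∎

### 4.6 Proof of Theorem 4

Put $u=\sqrt{8d\log n}$ and, for $b\in\{0,\rho,1\}$,
$$T_b(y,z)=2\langle y,z\rangle-b(|z|^2-d),\qquad v_b=4+b^2(\gamma-1).$$
A point $z$ is nearer to $y$ than $z'$ is exactly when $T_1(y,z)>T_1(y,z')$. Let $\Omega$ be the set of $y\in\mathbb R^d$ such that
$$\big||y|^2-d\big|\le d^{3/4},\qquad\Big|\sum_jy_j\Big|\le d^{3/4},\qquad\max_j|y_j|\le d^{1/4}.$$
By Bernstein's inequality and $\log n=o(\sqrt d)$, all of $X,X_1,\dots,X_n$ lie in $\Omega$ with probability tending to one.

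Let $y\in\Omega$ and $Z\sim P^{\otimes d}$. Then $T_b(y,Z)$ is a sum of independent centered variables, with subexponential norms $O(1+|y_j|)$ and total variance $(v_b+o(1))d$. If $\lambda=O(\sqrt{\log n/d})$, then $|\lambda|\max_j(1+|y_j|)\to0$. Hence, uniformly in $y\in\Omega$,
$$\log\mathbb Ee^{\lambda T_b(y,Z)}=(v_b+o(1))\lambda^2d/2.$$
Apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) at speed $\log n$, along an arbitrary sequence of points of $\Omega$. For each fixed $a>0$, it gives
$$\mathbb P\{T_b(y,Z)\ge\sqrt a\,u\}=n^{-4a/v_b+o(1)}\quad\text{uniformly in }y\in\Omega.\tag{14}$$
By Chebyshev's inequality,
$$T_b(X,X_J)\ \text{ and }\ T_b(X_J,X)\ \text{ both equal }\ 2\rho d+O_{\mathbb P}(\sqrt d)=(\sqrt\alpha+o_{\mathbb P}(1))\,u.\tag{15}$$
Given $J$, the points $X_i$ with $i\ne J$ are independent of $(X,X_J)$.

**(i)** Choose $1<a_0<a_1<a_2<a_3<\min\{\alpha,v_1/4\}$ and $k=\lceil n^{1-4a_2/v_1}\rceil$. For $y=X$ or $y=X_J$, (14) shows that the number of $i\ne J$ with $T_1(y,X_i)\ge\sqrt{a_3}\,u$ is $o_{\mathbb P}(k)$. By (15), $X_J$ is a mutual neighbor of $X$ with probability tending to one.

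Next, (14) with $b=0$ and a union bound show that, with probability tending to one, $2\langle X,X_i\rangle<\sqrt{a_0}\,u$ for all $i\ne J$. Since $|X|^2-d=o_{\mathbb P}(u)$, we also have $T_1(X_i,X)<\sqrt{a_1}\,u$ for all $i\ne J$, with probability tending to one.

Given $X_i\in\Omega$, the number of $j\notin\{i,J\}$ with $T_1(X_i,X_j)\ge\sqrt{a_1}\,u$ is binomial with mean $n^{1-4a_1/v_1+o(1)}$. This mean exceeds $k$ by a positive power of $n$. By Chernoff's bound and a union bound, with probability tending to one every $X_i$, $i\ne J$, has at least $k$ other sample points nearer to it than $X$. None of these $X_i$ is a mutual neighbor of $X$.

**(ii)** Suppose that $\alpha<a<v_1/4$. By (14) and (15), the rank of $X_J$ by distance from $X$ tends to infinity in probability. For nonincreasing weights, $W_J$ is at most the reciprocal of this rank. The responses are independent signs, so
$$\mathbb E(m_n(X)-Y)^2\ge\mathbb E(1-W_J)^2\to1.$$
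If instead $v_1/4<a<\alpha$, then (14), (15) and a union bound show that $X_J$ is the nearest neighbor of $X$ with probability tending to one.

**(iii)** The posterior probability $\pi_i$ that $J=i$ is proportional to $\exp\big(-|X-\rho X_i|^2/(2-2\rho^2)\big)$, which increases with $T_\rho(X,X_i)$. Since $v_\rho\to4$, (14) and (15) with $\alpha<a<1$ show that the number of $i$ with $\pi_i\ge\pi_J$ tends to infinity in probability. Hence $\mathbb E\pi_J\to0$. The optimal predictor is $\sum_i\pi_iY_i$, and its mean squared error is
$$1-\mathbb E\sum_i\pi_i^2=1-\mathbb E\pi_J\to1.\qquad∎$$
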